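# Mehler formulas and maximal correlations for independence preserving transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three transformations $(X,Y)\mapsto(U,V)$ studied by Croydon and Sasada preserve independence for generalized inverse Gaussian (GIG), asymmetric Laplace, and shifted (truncated) exponential inputs. We ask how the outputs depend on the inputs. For the GIG transformation with distinct positive parameters, we diagonalize the joint laws of $(X,U)$ and $(Y,V)$. The result is an analogue of Mehler's formula, with doubly confluent Heun functions in place of Hermite polynomials. It extends to the Kummer and generalized beta transformations of Sasada and Uozumi. For the two piecewise linear transformations, we find all four input–output maximal correlations in closed form.

As an application, we consider an Ising chain with independent log-GIG fields attached to its bonds. We compute its free energy, and express its averaged correlation length and moment growth rates through eigenfunctions of second-order differential equations.

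## 1. Introduction

### 1.1. Background

Rotating a pair $(X,Y)$ of independent standard normal variables gives another such pair $(U,V)$. Mehler's formula describes what the new variables retain of the old ones. If $\rho$ is the correlation of $Y$ and $V$, then $\mathbb E[H_n(V)\mid Y]=\rho^nH_n(Y)$ for the Hermite polynomials $H_n$. In particular, the *maximal correlation*
$$R(A,B)=\sup\{\operatorname{Corr}(f(A),g(B)):\ f(A),g(B)\in L^2\text{ non-constant}\}$$
satisfies $R(Y,V)=|\rho|$. Similar polynomial expansions are known for several pairs built from beta and gamma variables; see Lancaster [La], Buja [Bu], and Diaconis, Khare and Saloff-Coste [DKS].

Croydon and Sasada [CS1, CS2] studied three nonlinear involutions $F_1,F_2,F_3$ that preserve independence. Bao and Noack [BN] identified the input laws for which this happens, under assumptions on the densities. Letac and Wesołowski [LW] removed those assumptions for $F_1$. Sasada and Uozumi [SU] placed $F_1$ in a hierarchy of Yang–Baxter maps, whose laws were characterized in [KW, KLPW]. Gyotoku [G] relates these characterizations to web geometry.

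These works determine when $U$ and $V$ are independent. We ask instead whether the transformations have Mehler formulas, a question we have not found in the literature. It has a dynamical meaning. In the lattice systems of [CS1], $V$ becomes the next $Y$ and meets a fresh copy of $X$. This defines a Markov chain, the *carrier*, and a Mehler formula for $(Y,V)$ is its spectral decomposition.

Our main tool is a differential operator that commutes with conditional expectation. This device is classical, and appears for the Toda chain in Pasquier and Gaudin [PG]. Integral operators that commute with or intertwine Heun-type operators appear in [KS, Ru, EFK], and Ruijsenaars [Ru] derives isospectrality from them. Our contribution is to show that independence preserving maps produce such operators through one conserved quantity, and to draw the probabilistic consequences.

### 1.2. Main Results

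Throughout, $X$ and $Y$ are independent, $f_Z$ is the density of $Z$, and $K_\lambda$ is the modified Bessel function of the second kind.

**Generalized inverse Gaussian distribution:** The law $\mathrm{GIG}(\lambda,c_1,c_2)$ on $(0,\infty)$ has density proportional to $x^{\lambda-1}e^{-c_1x-c_2/x}$, where $c_1,c_2>0$. We also allow $c_1=0$ when $\lambda<0$.

For distinct $\alpha,\beta\ge0$ and $c>0$, let
$$F_1(x,y)=\left(\frac{y(1+\beta xy)}{1+\alpha xy},\frac{x(1+\alpha xy)}{1+\beta xy}\right),\qquad X\sim\mathrm{GIG}(\lambda,c\alpha,c),\quad Y\sim\mathrm{GIG}(\lambda,c\beta,c),\tag{1.1}$$
with $\lambda<0$ if $\alpha\beta=0$. Then $(U,V)=F_1(X,Y)$ has the same law as $(X,Y)$ [CS1, BN]. The general solution in [BN] has two constants $c_1,c_2$. It reduces to (1.1) on passing to $(kX,Y/k,U/k,kV)$ with $k=\sqrt{c_1/c_2}$.

The role of Hermite's equation is taken by the doubly confluent Heun equation
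$$y^2\psi''+\big(c+(\lambda+1)y-c\beta y^2\big)\psi'=-\theta\psi,\qquad y>0.\tag{1.2}$$

**Theorem 1.1.** *Assume (1.1), and let $(U,V)=F_1(X,Y)$.*

*(i) Let $\beta>0$. The real $\theta$ for which (1.2) has a nonzero bounded solution form a sequence $0=\theta_0<\theta_1<\cdots$. The corresponding solutions $\psi_n$, normalized by $\psi_n(0+)=1$, form an orthogonal basis of $L^2(f_Y)$, and*
$$\mathbb E[\psi_n(V)\mid Y]=\rho_n\psi_n(Y),\qquad \rho_n=\mathbb E\,\psi_n(X).\tag{1.3}$$
*Moreover, $|\rho_n|<|\rho_1|$ for $n\ge2$, and $R(Y,V)=|\rho_1|$.*

*(ii) Let $\beta=0$. Then*
$$R(Y,V)=\frac{K_{\max\{|\lambda|-2,\,0\}}(2c\sqrt\alpha)}{K_\lambda(2c\sqrt\alpha)}.$$

*The same statements hold for $(X,U)$ after exchanging $(X,U,\alpha)$ with $(Y,V,\beta)$.*

**Remark:** Equation (1.2) does not contain $\alpha$. Thus one basis diagonalizes the carrier chains for all $\alpha$.

**Asymmetric Laplace distribution:** For $p,q>0$, the law $\mathrm{AL}(p,q)$ has density proportional to $e^{-px^+-qx^-}$ on $\mathbb R$, where $x^\pm=\max\{\pm x,0\}$.

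The involution
$$F_2(x,y)=(\min\{x,0\}-y,\ \min\{x,y,0\}-x-y)$$
maps $\mathrm{AL}(p,q)\otimes\mathrm{AL}(p+q,r)$ to $\mathrm{AL}(r,q)\otimes\mathrm{AL}(q+r,p)$ [BN, Theorem 1.2].

**Theorem 1.2.** *Let $p,q,r>0$, $X\sim\mathrm{AL}(p,q)$, $Y\sim\mathrm{AL}(p+q,r)$, and $(U,V)=F_2(X,Y)$. Then*
$$R(X,U)=\frac{4\sqrt{pr(p+q)(q+r)}}{(2p+q)(2r+q)},\qquad R(Y,V)=\sqrt{\frac{pr}{(p+q)(q+r)}},$$
$$R(X,V)=\frac{p+2q+2r}{p+2q}\sqrt{\frac{q(p+q)}{(q+r)(p+q+r)}}.$$
*Exchanging $p$ and $r$ in the last formula gives $R(Y,U)$.*

**Shifted (truncated) exponential distributions:** For $\lambda>0$, the laws $\mathrm{stExp}(\lambda,a,b)$ and $\mathrm{sExp}(\lambda,a)$ have densities proportional to $e^{-\lambda x}$ on $[a,b]$ and $[a,\infty)$ respectively.

The involution
$$F_3(x,y)=(\min\{-x,y\},\ x+y-\min\{-x,y\})$$
maps $\mathrm{stExp}(\lambda,-c_1,c_2)\otimes\mathrm{sExp}(\lambda,-c_2)$ to the same product with $c_1$ and $c_2$ exchanged [BN, Theorem 1.3].

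**Theorem 1.3.** *Let $\lambda,c_1,c_2>0$, $X\sim\mathrm{stExp}(\lambda,-c_1,c_2)$, $Y\sim\mathrm{sExp}(\lambda,-c_2)$, and $(U,V)=F_3(X,Y)$. Put $\ell=c_1+c_2$ and $d=\lambda\ell/2$. Then*
$$R(X,U)=e^{-d},\qquad R(Y,V)=\frac d{\sinh d},\qquad R(X,V)=R(Y,U)=\sqrt{1-e^{-2d}}.$$
*In fact, $\|\mathbb E[f(U)\mid X]\|_2=e^{-d}\|f(U)\|_2$ for every centered $f(U)\in L^2$. For $k>0$ and $\phi_k(z)=e^{\lambda z/2}(\cos kz-\frac\lambda{2k}\sin kz)$, we also have*
$$\mathbb E[\phi_k(V+c_1)\mid Y]=\frac d{\sinh d}\,\frac{\sin k\ell}{k\ell}\,\phi_k(Y+c_2).\tag{1.4}$$

The $\phi_k$ are the generalized eigenfunctions of a reflected Brownian motion with drift, so (1.4) is a counterpart of (1.3) with continuous spectrum.

Theorem 1.1 extends to the two maps above $F_1$ in the hierarchy of [SU]. For distinct $\alpha,\beta>0$, these are
$$H_I^+(x,y)=\left(\frac y\alpha\,\frac{\beta+\alpha x+\beta y+\alpha\beta xy}{1+x+y+\beta xy},\ \frac x\beta\,\frac{\alpha+\alpha x+\beta y+\alpha\beta xy}{1+x+y+\alpha xy}\right),$$
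$$H_{II}^+(x,y)=\left(\frac y\alpha\,\frac{\beta+\alpha x+\beta y}{1+x+y},\ \frac x\beta\,\frac{\alpha+\alpha x+\beta y}{1+x+y}\right).$$

**Generalized beta and Kummer distributions:** Fix $a,b>0$. The table defines laws $\mu(\nu,\gamma)$ on $(0,\infty)$, a range for $\lambda$, and a polynomial $D$.

| Map | Density of $\mu(\nu,\gamma)$, up to a constant | Range of $\lambda$ | $D(z)$ |
|---|---|---|---|
| $H_I^+$ | $z^{b+\nu-1}(1+z)^{\nu-b}(1+\gamma z)^{-a-\nu}$ | $\lvert\lambda\rvert<\min\{a,b\}$ | $z(1+z)(1+\beta z)$ |
| $H_{II}^+$ | $z^{b+\nu-1}(1+z)^{\nu-b}e^{-a\gamma z}$ | $\lvert\lambda\rvert<b$ | $z(1+z)$ |

Each map sends $\mu(\lambda,\alpha)\otimes\mu(-\lambda,\beta)$ to $\mu(-\lambda,\alpha)\otimes\mu(\lambda,\beta)$ [SU, Theorem 1.1, with $\lambda$ rescaled].

**Theorem 1.4.** *In either case, let $(X,Y)\sim\mu(\lambda,\alpha)\otimes\mu(-\lambda,\beta)$ have image $(U,V)$. The problem*
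$$(D\pi\psi')'=-\theta\pi\psi,\qquad \psi\in L^2(\pi),\qquad D\pi\psi'\to0\ \text{ at }0\text{ and }\infty\tag{1.5}$$
*has the same simple eigenvalues $0=\theta_0<\theta_1<\cdots$ for $\pi=f_Y$ and $\pi=f_V$. The respective eigenfunctions $\psi_n$ and $\chi_n$, normalized to equal $1$ at $0$, form orthogonal bases. They satisfy*
$$\mathbb E[\chi_n(V)\mid Y]=\rho_n\psi_n(Y),\qquad \mathbb E[\psi_n(Y)\mid V]=\rho_n^*\chi_n(V),$$
*where $\rho_n=\mathbb E\chi_n(\alpha X/\beta)$ and $\rho_n^*=\mathbb E\psi_n(\alpha U/\beta)$. Moreover, $R(Y,V)^2=\rho_1\rho_1^*$.*

For $F_1$, $H_I^+$ and $H_{II}^+$, we do not determine $R(X,V)$ or $R(Y,U)$.

Finally, the carrier of $F_1$ is the effective field of a disordered spin chain. Fix $J\ne0$, $\kappa>0$ and $\lambda\in\mathbb R$. Let the $h_i$ be independent with density proportional to $e^{\lambda h-\kappa\cosh h}$, and set
$$Z_N=\sum_{\sigma_{-N},\dots,\sigma_N=\pm1}\ \exp\sum_{i=-N}^{N-1}\Big(J\sigma_i\sigma_{i+1}+h_i\frac{\sigma_i+\sigma_{i+1}}2\Big).$$
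Write $\langle\cdot\rangle_N$ for the Gibbs average. The fields are attached to bonds, so the resulting fields at neighboring sites are dependent.

**Theorem 1.5.** *For this chain, put $c=\kappa e^{-2J}/2$.*

*(i) The free energy is*
$$\lim_{N\to\infty}\frac{\mathbb E\log Z_N}{2N}=J+\int_0^\infty\left(e^{-\kappa t/2}-\frac{K_\lambda(\kappa\sqrt{1+t})\,K_\lambda(2c\sqrt{1+t})}{K_\lambda(\kappa)\,K_\lambda(2c)}\right)\frac{dt}t.$$

*(ii) The limit $C(n)=\lim_N\mathbb E[\langle\sigma_0\sigma_n\rangle_N-\langle\sigma_0\rangle_N\langle\sigma_n\rangle_N]$ exists. Let $\rho_1=\mathbb E\psi_1(e^{h_0-2J})$, with $\psi_1$ as in Theorem 1.1 for $\beta=1$. Then $C(n)/\rho_1^n$ has a finite positive limit as $n\to\infty$.*

*(iii) For each real $s$, the operator*
$$L_s=y^2\partial_y^2+\big(c+(\lambda+1-s)y-cy^2\big)\partial_y+scy$$
*has an eigenfunction $\Psi_s$, its ground state, with $\Psi_s(0+)=1$ and with $\Psi_s(y)/(1+y)^s$ bounded between positive constants. We have*
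$$\lim_{N\to\infty}\frac{\log\mathbb E Z_N^s}{2N}=sJ+\log\mathbb E\big[e^{-sh_0}\Psi_s(e^{h_0-2J})\big].$$

**Remark:** Nieuwenhuizen and Luck [NL] solved chains with certain exponential-type site fields. The diffusion with generator (1.2), its invariant GIG law, and a Bessel formula for the free energy occur in the weak-disorder limit of the random field chain [CGG]. Differential equations for moments of random matrix products are studied in [CTT]. Theorem 1.5 concerns a lattice model at fixed coupling and disorder.

### 1.3. Structure of the paper

Sections 2 and 3 treat the piecewise linear maps, for which the arguments are elementary. Section 4 establishes the commutation relation and Theorem 1.1. Sections 5 and 6 build on it to prove Theorems 1.4 and 1.5.

## 2. Proof of Theorem 1.2

Let $A$ be an input and $B$ an output of one of our transformations. We regard $B$ as a function of $A$ and the other input, and $A$ as a function of $B$ and the other output. These functions are locally Lipschitz. In each case the second argument is independent of the first, and averaging over it gives the adjoint operators
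$$Tg=\mathbb E[g(B)\mid A=\cdot\,],\qquad T^*f=\mathbb E[f(A)\mid B=\cdot\,].$$
The norm of $TT^*$ on centered functions is $R(A,B)^2$.

Part (i) of the next lemma is a version of the coupling bound for spectral gaps of Chen and Wang [CW].

**Lemma 2.1.** *(i) Let $f,g$ be $C^1$ functions with nowhere vanishing derivatives, and let $f(A)$ be integrable. If*
$$\mathbb E\Big[\Big|g'(B)\frac{\partial B}{\partial A}\Big|\ \Big|\ A\Big]\le\gamma|f'(A)|,\qquad \mathbb E\Big[\Big|f'(A)\frac{\partial A}{\partial B}\Big|\ \Big|\ B\Big]\le\gamma^*|g'(B)|,$$
*then $R(A,B)^2\le\gamma\gamma^*$.*

*(ii) Let $f_s(A),g_s(B)\in L^2$ be nonnegative. Suppose that their means stay bounded and their norms tend to infinity as $s\uparrow s_0$. If $Tg_s\ge\gamma_sf_s$ and $T^*f_s\ge\gamma_s^*g_s$ with $\gamma_s,\gamma_s^*\ge0$, then $R(A,B)^2\ge\limsup\gamma_s\gamma_s^*$.*

*Proof.* (i) A smooth compactly supported $k$ satisfies $|k(x)-k(x')|\le C|f(x)-f(x')|$ for some $C$. Integrating the hypotheses shows that $T^*k$ satisfies the analogous bound with $g$ and $C\gamma^*$, and that $TT^*k$ satisfies it with $f$ and $C\gamma\gamma^*$. Iterating gives
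$$\operatorname{Cov}\big(k(A),(TT^*)^nk(A)\big)\le2C\|k\|_\infty\,\mathbb E|f(A)|\,(\gamma\gamma^*)^n.$$
The left side is the $n$th moment of the spectral measure of the positive operator $TT^*$ at $k-\mathbb Ek(A)$. That measure is therefore supported in $[0,\gamma\gamma^*]$. Such functions are dense among the centered ones.

(ii) The two hypotheses give $(\mathbb Ef_s(A)g_s(B))^2\ge\gamma_s\gamma_s^*\|f_s\|_2^2\|g_s\|_2^2$. Centering has a vanishing effect in the limit. ∎

*Proof of Theorem 1.2.* Recall that $\mathrm{AL}(p,q)$ has moment generating function $pq/((p-s)(q+s))$ and gives mass $p/(p+q)$ to $(-\infty,0)$.

*The pair $(X,U)$.* We have $u\le x-y$. For $x<0$ there is equality and $\partial_xu=1$, while for $x>0$ we have $\partial_xu=0$. The same statements hold with $(x,y)$ and $(u,v)$ exchanged. Take $f_s(z)=g_s(z)=e^{-sz}$. Lemma 2.1(i) at $s=q/2$, and Lemma 2.1(ii) as $s\uparrow q/2$, give
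$$R(X,U)^2=\mathbb Ee^{qY/2}\,\mathbb Ee^{qV/2}=\frac{pr(p+q)(q+r)}{(p+q/2)^2(r+q/2)^2}.$$

*The pair $(X,V)$.* We have $-v\ge x+y^+$. For $x>\min\{y,0\}$ there is equality and $\partial_xv=-1$. For $x<\min\{y,0\}$ we have $\partial_xv=0$. In the other direction, $x=-v-u^-$. Take $f_s(x)=e^{sx}$ and $g_s(v)=e^{-sv}$. The two parts of the lemma, at $s=p/2$ and as $s\uparrow p/2$, give
$$R(X,V)^2=\mathbb Ee^{pY^+/2}\,\mathbb Ee^{-pU^-/2}=\frac{p+q}{p+q+r}\cdot\frac q{q+r}\Big(1+\frac r{q+p/2}\Big)^2.$$
Applying this to $(X,Y)=F_2(U,V)$ gives $R(Y,U)$.

*The pair $(Y,V)$.* For $y>0$ we have $v=-y-x^+$. For $y<0$ we have $v=-y$ if $x<y$, and $v=-x$ otherwise. Take $f'(z)=g'(z)=e^{-s|z|}$ with $s>0$. Since $\mathbb P(X<0)\le\mathbb Ee^{-sX^+}$, Lemma 2.1(i) applies with $\gamma=\mathbb Ee^{-sX^+}$ and, by symmetry, $\gamma^*=\mathbb Ee^{-sU^+}$. Letting $s\to\infty$ yields
$$R(Y,V)^2\le\mathbb P(X<0)\,\mathbb P(U<0)=\frac{pr}{(p+q)(q+r)}.$$
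The events $\{Y>0\}$ and $\{V>0\}$ are disjoint, with probabilities $r/(p+q+r)$ and $p/(p+q+r)$. The squared correlation of their indicators equals this bound. ∎

## 3. Proof of Theorem 1.3

Replace $X,Y,U,V$ by $X+c_1$, $Y+c_2$, $U+c_2$, $V+c_1$. The transformation becomes
$$u=\min\{\ell-x,y\},\qquad v=\max\{x,\ y+2x-\ell\}.$$
This involution preserves $\mathrm{stExp}(\lambda,0,\ell)\otimes\mathrm{sExp}(\lambda,0)$. Hence $(X,Y,U,V)$ and $(U,V,X,Y)$ have the same law.

*Proof.* *The pair $(X,U)$.* The operator $Sf(x)=\mathbb Ef(\min\{\ell-x,Y\})$ is self-adjoint. For $f\in C^1[0,\ell]$,
$$(Sf)'(x)=-e^{-\lambda(\ell-x)}f'(\ell-x),\qquad\text{so}\qquad (S^2f)'=e^{-2d}f'.$$
By density, $S^2f=e^{-2d}f$ for all centered $f$. Thus $\|Sf\|_2=e^{-d}\|f\|_2$.

*The pairs $(Y,U)$ and $(X,V)$.* Centered functions of $X$ are orthogonal to centered functions of $Y$. For centered $f(U)$, Bessel's inequality therefore gives
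$$\|\mathbb E[f(U)\mid Y]\|_2^2\le\|f\|_2^2-\|Sf\|_2^2=(1-e^{-2d})\|f\|_2^2.$$
For $0<\varepsilon<\ell$, we have $\{Y<\varepsilon\}\subset\{U<\varepsilon\}$, and the ratio of their probabilities is $1-e^{-2d}$. The squared correlation of their indicators tends to this ratio as $\varepsilon\to0$. This determines $R(Y,U)$, which equals $R(X,V)$ by symmetry.

*The pair $(Y,V)$.* Let $Tf(y)=\mathbb Ef(\max\{X,y+2X-\ell\})$. For $f\in C^1$, differentiation and the substitution $z=y+2x-\ell$ give
$$(Tf)'(y)=\frac{\lambda e^{\lambda y/2}}{4\sinh d}\int_{|y-\ell|}^{y+\ell}e^{-\lambda z/2}f'(z)\,dz.\tag{3.1}$$
The derivative $\phi_k'$ is a multiple of $e^{\lambda z/2}\sin kz$, and
$$\int_{|y-\ell|}^{y+\ell}\sin kz\,dz=\frac{2\sin k\ell}k\sin ky.$$
So the two sides of (1.4) have the same derivative. Both have mean zero, since $\int_0^\infty\phi_k(z)e^{-\lambda z}dz=0$. This proves (1.4).

The interval in (3.1) has length at most $2\ell$. Lemma 2.1(i) with $f=g=e^{\lambda z/2}$ therefore gives $R(Y,V)\le d/\sinh d$. Conversely, $V\ge Y+2X-\ell$, so Lemma 2.1(ii) applies to $f_s=g_s=e^{sz}$ as $s\uparrow\lambda/2$. It gives $R(Y,V)\ge\mathbb Ee^{\lambda(X-\ell/2)}=d/\sinh d$. ∎

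## 4. Proof of Theorem 1.1

Let $G$ be the second coordinate of $F_1$. Since $F_1$ is an involution, $V=G(X,Y)$ and $Y=G(U,V)$. With $D(y)=y^2$, define
$$m(x,y)=D(y)\,\partial_yG(x,y)=\frac{(\alpha-\beta)(xy)^2}{(1+\beta xy)^2}.$$
The map preserves the product $xy$. This gives the fact on which the proof rests:
$$m\text{ has a strict constant sign, and }\quad M:=m(X,Y)=m(U,V).\tag{4.1}$$

We first describe the eigenvalue problem (1.5). Let $D$ be positive and smooth on $(0,\infty)$, and let $\pi$ be a positive smooth density with distribution function $\Pi$. Assume that
$$\int_0^1\frac{\Pi}{D\pi}+\int_1^\infty\frac{1-\Pi}{D\pi}<\infty.\tag{4.2}$$
We call $D\pi\phi'$ the *flux* of $\phi$.

**Lemma 4.1.** *Let $W$ be bounded and continuous. The solutions of $(D\pi\phi')'=W\pi\phi$ that lie in $L^2(\pi)$ near $0$ and have zero flux at $0$ form a one-dimensional space. Every nonzero such solution has a finite nonzero limit at $0$. The same holds at $\infty$.*

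*Proof.* For small $\delta$, (4.2) and the contraction principle give a bounded solution on $(0,\delta]$ of
$$\psi(y)=1+\int_0^y\frac1{D(z)\pi(z)}\Big(\int_0^zW\psi\pi\Big)dz.$$
It extends to a solution on $(0,\infty)$ with $\psi(0+)=1$ and flux $O(\Pi)$ near $0$.

Let $\phi$ be as in the statement. Since $\int_0|\phi|\,d\Pi<\infty$ and $\int_0d\Pi/\Pi=\infty$, we have $\Pi\phi\to0$ along a sequence tending to $0$. Along that sequence, the constant $D\pi(\phi'\psi-\phi\psi')$ tends to zero. Hence $\phi$ is a multiple of $\psi$. The argument at $\infty$ is the same. ∎

**Remark 4.2.** Let $D=y^2$, and let $\pi$ be proportional to a GIG density with $c_1,c_2>0$ times a power of $1+y$. The integrands in (4.2) are $O(1)$ at $0$ and $O(y^{-2})$ at $\infty$, so (4.2) holds. The flux condition in Lemma 4.1 is then automatic. Indeed, the flux has a limit because $W\pi\phi$ is integrable near the endpoint. A nonzero limit would make $|\phi|$ of order $1/\pi$ at $0$, or $1/(y^2\pi)$ at $\infty$, contradicting square integrability.

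For centered $g\in L^2(\pi)$, put $\hat g(z)=\int_0^zg\pi$. This function is bounded and vanishes at both endpoints. It equals $\langle g,e_z\rangle$, where $e_z=\mathbf 1_{(0,z]}-\Pi(z)$. Define
$$\Gamma g=\int_0^\infty\frac{\langle g,e_z\rangle\,e_z}{D(z)\pi(z)}\,dz.$$
The operator $\Gamma$ is positive and injective on centered functions. Its trace is $\int\Pi(1-\Pi)/(D\pi)<\infty$, so it is compact. By (4.2) the integral also converges pointwise, and differentiation gives
$$D\pi\,(\Gamma g)'=-\hat g.\tag{4.3}$$

**Lemma 4.3.** *Problem (1.5) has simple eigenvalues $0=\theta_0<\theta_1<\cdots$. Its eigenfunctions form an orthogonal basis of $L^2(\pi)$ and have finite nonzero limits at both endpoints. If $\psi_1(0+)=1$, then $\psi_1'<0$ everywhere.*

*Proof.* For $\theta=0$ the solutions are constant. For $\theta\ne0$, (4.3) shows that (1.5) is equivalent to $\psi$ being centered with $\psi=\theta\Gamma\psi$. The spectral theorem and Lemma 4.1 give all claims but the last.

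By (4.3), $\Gamma$ preserves the cone of centered nonincreasing functions. Choose $z$ with $\langle\psi_1,e_z\rangle\ne0$. Then $(\theta_1\Gamma)^ne_z$ converges to a nonzero multiple of $\psi_1$, so $\psi_1$ is monotone. As it is centered and starts at $1$, it is nonincreasing and $\hat\psi_1>0$. Now $D\pi\psi_1'=-\theta_1\hat\psi_1<0$. ∎

*Proof of Theorem 1.1(i).* By Remark 4.2 and Lemma 4.3, the bounded solutions of (1.2) are exactly the solutions of (1.5) with $\pi=f_Y$.

To reuse the argument in Section 5, we write $\Gamma_Y,\psi_n$ for the objects associated with $f_Y$, and $\Gamma_V,\chi_n$ for those associated with $f_V$. In the present case they coincide. Let
$$Tg(y)=\mathbb Eg(G(X,y)),\qquad T^*k(v)=\mathbb Ek(G(U,v)).$$
These are the conditional expectations given $Y$ and given $V$. The second assertion uses the independence of $U$ and $V$.

*Step 1: $T\Gamma_V=\Gamma_YT$.* Let $g\in L^2(f_V)$ be centered, and put $f=\Gamma_Vg$. Let $I\subset(0,\infty)$ be a compact interval, and let $k$ be a primitive of $\mathbf 1_I$. By (4.1) and Tonelli's theorem, $T^*k$ is bounded, monotone and locally absolutely continuous, with
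$$D(V)(T^*k)'(V)=\mathbb E[M\mathbf 1_I(Y)\mid V].$$
Together with (4.3), this gives
$$\mathbb E\big[|Mf'(V)|\mathbf 1_I(Y)\big]=\int_0^\infty|\hat g|\,|(T^*k)'|<\infty.\tag{4.4}$$
We may therefore remove the absolute values. Integrating by parts twice,
$$\mathbb E[Mf'(V)\mathbf 1_I(Y)]=-\int_0^\infty\hat g\,(T^*k)'=\mathbb E[g(V)k(Y)]=-\int_I\widehat{Tg}=\int_IDf_Y\,(\Gamma_YTg)'.$$
Since $M=m(X,Y)$, the left side also equals
$$\int_ID(y)f_Y(y)\,\mathbb E\big[\partial_y\{f(G(X,y))\}\big]\,dy.$$
The function $Df_Y$ is bounded below on $I$. So by (4.4) and Fubini's theorem, $Tf$ is locally absolutely continuous, and the inner expectation is its derivative.

As $I$ is arbitrary, $Tf$ and $\Gamma_YTg$ have the same derivative. Both are centered, so they are equal. We have also shown that
$$D(Y)(Tf)'(Y)=\mathbb E[Mf'(V)\mid Y]\tag{4.5}$$
for $f$ in the range of $\Gamma_V$. The same statements hold with inputs and outputs exchanged.

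*Step 2: the multipliers.* By Step 1 and simplicity of the eigenvalues, $T\chi_n=\rho_n\psi_n$ and $T^*\psi_n=\rho_n^*\chi_n$ for some constants. The eigenfunctions are bounded and continuous, so these identities hold pointwise. Letting the argument tend to $0$ gives
$$\rho_n=\mathbb E\chi_n(G(X,0)),\qquad\rho_n^*=\mathbb E\psi_n(G(U,0)).\tag{4.6}$$
For $F_1$ we have $G(x,0)=x$ and $\rho_n^*=\rho_n$, which proves (1.3).

In general, $\mathbb E[\psi_n(Y)\chi_n(V)]=\rho_n\|\psi_n\|^2=\rho_n^*\|\chi_n\|^2$. Hence $\rho_n\rho_n^*\ge0$ and
$$R(Y,V)^2=\sup_{n\ge1}\rho_n\rho_n^*.$$

*Step 3: the first multiplier dominates.* By (4.5),
$$\mathbb E[M\chi_n'(V)\mid Y]=\rho_nD(Y)\psi_n'(Y),\qquad\mathbb E[M\psi_n'(Y)\mid V]=\rho_n^*D(V)\chi_n'(V).\tag{4.7}$$
Thus $\rho_1$ and $\rho_1^*$ are nonzero and have the sign of $M$. The positive variable $|M|\psi_1'(Y)\chi_1'(V)$ has mean $|\rho_1|\theta_1\int|\hat\psi_1\psi_1'|<\infty$. Normalize it, and let $\widetilde{\mathbb P}$ be the probability measure with this density.

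Fix $n\ge2$, and put $P=\psi_n'/\psi_1'$ and $Q=\chi_n'/\chi_1'$. We have $P=\theta_n\hat\psi_n/(\theta_1\hat\psi_1)$, which has finite limits at both endpoints by Lemma 4.3. So $P$ is bounded and continuous, and likewise $Q$. By (4.7),
$$\widetilde{\mathbb E}[Q(V)\mid Y]=\frac{\rho_n}{\rho_1}P(Y),\qquad\widetilde{\mathbb E}[P(Y)\mid V]=\frac{\rho_n^*}{\rho_1^*}Q(V).$$

The function $Q$ is not constant, because $1,\chi_1,\chi_n$ are linearly independent. The range of $G(\cdot,y)$ is an interval that exhausts $(0,\infty)$ as $y\to0$. Therefore $Q(V)$ is not almost surely a function of $Y$. Taking norms in $L^2(\widetilde{\mathbb P})$ gives
$$|\rho_n/\rho_1|\,\|P\|<\|Q\|,\qquad|\rho_n^*/\rho_1^*|\,\|Q\|\le\|P\|.$$
Hence $\rho_n\rho_n^*<\rho_1\rho_1^*$. ∎

*Proof of Theorem 1.1(ii).* Here $V=X+\alpha X^2Y$, and $\mathbb EY^s<\infty$ exactly when $s<|\lambda|$. Put
$$\gamma_s=\mathbb E(\alpha X^2)^s=\frac{K_{\lambda+2s}(2c\sqrt\alpha)}{K_\lambda(2c\sqrt\alpha)}.$$
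For $0<s\le1$, we have $v^{s-1}\partial_yv\le(\alpha x^2)^sy^{s-1}$. Lemma 2.1(i) with $f=g=z^s$ and $s=\min\{1,|\lambda|/2\}$ gives $R(Y,V)\le\gamma_s$. This is the stated value, since $\lambda<0$ and $K_\nu=K_{-\nu}$.

If $|\lambda|>2$, the bound is attained because $\operatorname{Corr}(Y,V)=\gamma_1$. If $|\lambda|\le2$, use $V^s\ge(\alpha X^2)^sY^s$ in Lemma 2.1(ii) and let $s\uparrow|\lambda|/2$. ∎

## 5. Proof of Theorem 1.4

Put
$$A=\frac{xy}{(1+x)(1+y)},\qquad B=(1+\alpha x)(1+\beta y).$$
The map $H_I^+$ is an involution that preserves $A$ and $B$. This can be checked by substitution or read from [KLPW, (2.6)]. The map $H_{II}^+$ is the locally uniform limit of $H_I^+$ with parameters $(\varepsilon\alpha,\varepsilon\beta)$ as $\varepsilon\to0$. It is therefore an involution that preserves $A$.

*Proof.* Let $G$ be the second coordinate of the map. For $H_I^+$ and $H_{II}^+$ respectively, differentiation gives
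$$D(y)\partial_yG=\frac{\beta-\alpha}\beta\,\frac{AB}{(1+(\alpha-1)A)^2},\qquad D(y)\partial_yG=\frac{\beta-\alpha}\beta\,\frac A{(1-A)^2}.$$
So (4.1) holds. For both $f_Y$ and $f_V$, the integrands in (4.2) are $O(1)$ at $0$ and $O(z^{-2})$ at $\infty$. Lemma 4.3 and Step 1 of Section 4 therefore apply.

It remains to match the two spectra. Neither eigenvalue problem involves $\alpha$. Suppose that $\chi$ is an eigenfunction for $f_V$ whose eigenvalue does not occur for $f_Y$. By Step 1, $T\chi=0$ for every positive $\alpha\ne\beta$. Since $G(x,0)=\alpha x/\beta$, letting $y\to0$ and substituting $z=\alpha x$ gives
$$\int_0^\infty\chi(z/\beta)\,w(z)\,(\alpha+z)^{-(b-\lambda)}dz=0$$
for all such $\alpha$. Here $w(z)$ is $z^{b+\lambda-1}(1+z)^{-a-\lambda}$ or $z^{b+\lambda-1}e^{-az}$.

The factor $(\alpha+z)^{-(b-\lambda)}$ is a constant multiple of $\int_0^\infty t^{b-\lambda-1}e^{-\alpha t}e^{-zt}dt$. Two applications of uniqueness for Laplace transforms force $\chi=0$, a contradiction. Exchanging inputs and outputs gives the reverse inclusion of spectra.

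Steps 2 and 3 now apply without change, and (4.6) gives the stated multipliers. ∎

## 6. Proof of Theorem 1.5

Let $Z_i^\pm$ be the partition function of the sites $-N,\dots,i$ with $\sigma_i=\pm1$. Then
$$Z_{i+1}^+=e^{J+h_i}Z_i^++e^{-J}Z_i^-,\qquad Z_{i+1}^-=e^{-J}Z_i^++e^{J-h_i}Z_i^-.$$
Take $\alpha=e^{4J}$, $\beta=1$, $X_i=e^{h_i-2J}$ and $Y_i=Z_i^+/Z_i^-$. Then $X_i\sim\mathrm{GIG}(\lambda,c\alpha,c)$ and, with $G$ as in Section 4,
$$Y_{i+1}=G(X_i,Y_i),\qquad Z_{i+1}^-=e^{-J}(X_i^{-1}+Y_i)Z_i^-.\tag{6.1}$$
The recursion contracts in logarithmic coordinates, because
$$j:=\frac{\partial\log G}{\partial\log y}=\frac{(\alpha-1)xy}{(1+\alpha xy)(1+xy)}\quad\text{satisfies}\quad|j|\le|\tanh J|.\tag{6.2}$$

*Proof of (i) and (ii).* At each end of the chain, multiply the weight of the spin $+1$ by an independent $\mathrm{GIG}(\lambda,c,c)$ variable. This changes $\mathbb E\log Z_N$ by $O(1)$. By (6.2), its effect on Gibbs averages of $\sigma_0,\dots,\sigma_n$ vanishes as $N\to\infty$. With these boundary weights, $(Y_i)$ is stationary.

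By (6.1), the free energy is $J+\mathbb E\log(e^{-h_0}+e^{-2J}Y_0)$. The two summands are independent, with laws $\mathrm{GIG}(-\lambda,\kappa/2,\kappa/2)$ and $\mathrm{GIG}(\lambda,\kappa/2,ce^{-2J})$. Their Laplace transforms at $\kappa t/2$ are
$$(1+t)^{\lambda/2}\frac{K_\lambda(\kappa\sqrt{1+t})}{K_\lambda(\kappa)}\qquad\text{and}\qquad(1+t)^{-\lambda/2}\frac{K_\lambda(2c\sqrt{1+t})}{K_\lambda(2c)}.$$
Frullani's formula $\log z=\int_0^\infty(e^{-\kappa t/2}-e^{-\kappa tz/2})\,dt/t$ now gives (i).

For (ii), let $\widetilde Y_n$ be the analogue of $Y_n$ computed from the right. It has the same law as $Y_n$ and is independent of the disorder to the left of $n$. We have
$$\langle\sigma_n\rangle_N=\frac{Y_n\widetilde Y_n-1}{Y_n\widetilde Y_n+1}.$$
An extra weight $e^{\varepsilon\sigma_0}$ multiplies $Y_0$ by $e^{2\varepsilon}$. The derivative of $\langle\sigma_n\rangle_N$ at $\varepsilon=0$ is the Gibbs covariance of $\sigma_0$ and $\sigma_n$. Put
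$$g(y)=\mathbb E\frac{y\widetilde Y_n-1}{y\widetilde Y_n+1},\qquad k(y)=cy-\frac cy-\lambda.$$
Since $(yf_Y)'=-kf_Y$, integration by parts and Theorem 1.1 give
$$C(n)=2\,\mathbb E[Y_0(T^ng)'(Y_0)]=2\langle k,T^ng\rangle=2\sum_{i\ge1}\rho_i^n\,\frac{\langle k,\psi_i\rangle\langle g,\psi_i\rangle}{\|\psi_i\|^2},$$
with inner products in $L^2(f_Y)$. The coefficients are absolutely summable by Cauchy–Schwarz. The first is positive, because $k$, $g$ and $-\psi_1$ are strictly increasing. Since $|\rho_i|<|\rho_1|$ for $i\ge2$, dominated convergence proves (ii). ∎

*Proof of (iii).* We return to the original boundary conditions. Write $\xi=\log x$, $t=\log y$, $\tau=\log G(x,y)$ and $p=-s/2$. Define
$$b_X(\xi)=\lambda+c(e^{-\xi}-\alpha e^\xi),\qquad b(t)=\lambda+c(e^{-t}-e^t),\qquad\mathcal L=\partial_t^2+b\,\partial_t+pb'.$$
Thus $b_X$ is the logarithmic derivative of the density of $\log X_0$. For $f(t)=e^{pt}\Psi(e^t)$, we have $\mathcal Lf=e^{pt}(L_s+p^2+p\lambda)\Psi$.

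*The ground state.* The operator $-\mathcal L$ is conjugate to the Schrödinger operator with potential $b^2/4+(1/2-p)b'$. This potential tends to $+\infty$ at both ends, so there is a positive square integrable ground state. Let $f$ and $\Psi_s$ be the corresponding eigenfunctions of $\mathcal L$ and $L_s$.

Set $\Phi=\Psi_s/(1+y)^s$, and let $\pi$ be the density proportional to $y^{\lambda-s-1}(1+y)^{2s}e^{-c(y+1/y)}$. Then $\Phi\in L^2(\pi)$ solves $(y^2\pi\Phi')'=W\pi\Phi$, where $W$ is a constant minus
$$\frac{L_s(1+y)^s}{(1+y)^s}=\frac{s(s-1)y^2}{(1+y)^2}+\frac{s(\lambda+1-s)y}{1+y}+sc.$$
This function is bounded. By Lemma 4.1 and Remark 4.2, $\Phi$ has finite positive limits at both ends, and we normalize it by $\Phi(0+)=1$. Its flux is $O(\min\{\Pi,1-\Pi\})$, so $\Phi'$ is bounded. Using the differential equation, we see that $f,f',f''$ grow at most exponentially in $|t|$.

*A weighted commutation relation.* The function $j$ in (6.2) depends only on $\xi+t$. We have $\partial_t\tau=j$ and $\partial_\xi\tau=1+j$. Put $\eta=\partial_t\log|j|$, which is bounded together with its derivative. Substitution gives the first identity below, and differentiating it in $t$ gives the second:
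$$b(\tau)=j\,b(t)+(1-j)\,b_X(\xi),\qquad b'(\tau)=b'(t)+\eta\,\big(b(t)-b_X(\xi)\big).$$
Comparing the coefficients of $f''$, $f'$ and $f$ now shows that
$$\mathcal L\big[|j|^pf(\tau)\big]-|j|^p(\mathcal Lf)(\tau)=(\partial_\xi+b_X)\Big[|j|^p\big((j-1)f'(\tau)+p\eta f(\tau)\big)\Big].$$

Average this identity over $\xi=\log X_0$. Its density decays doubly exponentially, so we may differentiate under the integral, and the right side integrates to zero. Hence $\mathbb E[|j|^pf(\tau)]$ solves the same differential equation as $f$. Moreover,
$$\mathbb E[|j|^pf(\tau)]=|\alpha-1|^p\,y^p\,T_s\Psi_s(y),\qquad\text{where}\quad T_s\Psi(y)=\mathbb E\big[(X_0^{-1}+y)^s\Psi(G(X_0,y))\big].$$
Thus $T_s\Psi_s$ solves the same equation as $\Psi_s$. It tends to $\Lambda=\mathbb E[X_0^{-s}\Psi_s(X_0)]$ as $y\to0$. Lemma 4.1 and Remark 4.2 give $T_s\Psi_s=\Lambda\Psi_s$.

By (6.1), each step along the chain therefore multiplies $\mathbb E[(Z_i^-)^s\Psi_s(Y_i)]$ by $e^{-sJ}\Lambda$. At $i=N$ this expectation equals $\mathbb E[Z_N^s\Phi(Y_N)]$, which is within constant factors of $\mathbb EZ_N^s$. Finally,
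$$e^{-sJ}\Lambda=e^{sJ}\,\mathbb E\big[e^{-sh_0}\Psi_s(e^{h_0-2J})\big],$$
which proves (iii). ∎
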